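# A SHORT PROOF OF THE ASYMPTOTICS OF ANISOTROPIC RANDOM FEATURE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random feature regression is one of the few overparameterized nonlinear models whose performance on structured data is known exactly. Mel & Pennington (2022) found its limiting training error, test error, bias, and variance for correlated Gaussian inputs and arbitrarily aligned linear targets. They did so by passing to a Gaussian surrogate and solving operator-valued equations for large block matrices. We give a short, complete proof of their theorem that works with the nonlinear features themselves. Adding one sample and deleting one feature produce two linear relations between two deterministic matrices. Solving them gives the training error and the bias, a trace identity gives the self-consistent equation, and the leave-one-out formula gives the test error. The argument needs no Gaussian equivalence theorem, free probability, or Marchenko–Pastur law. It allows uncentered and discontinuous activations of exponential growth, as well as deterministic targets.

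## 1 INTRODUCTION

Much of what we understand about overparameterization comes from models whose test error can be computed exactly in high dimensions. The random feature model of Rahimi & Recht (2007) is a basic example, since its size can be varied while the data stay fixed.

For anisotropic data, Mel & Pennington (2022, Theorem 3.1) showed that a single scalar equation governs the training error, test error, bias, and variance of this model. The answer is much simpler than its derivation. That derivation replaces the features by a linear-plus-noise surrogate, with the justification deferred to other work. It then encodes the errors in linear pencils with $9\times9$ and $16\times16$ blocks and solves dozens of coupled equations.

This paper reaches the scalar equation directly. We ask the model to reconstruct its own input, and we compute the correlation between the input and its reconstruction in two ways: once by isolating a sample and once by isolating a feature. Each computation uses only a first moment of the isolated vector, so the nonlinearity never has to be replaced by a Gaussian.

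### 1.1 CONTRIBUTIONS

In this paper we:

1. Prove all four formulas of Mel & Pennington (2022), under weaker hypotheses than theirs (Sections 2.2 and 3.1);
2. Reduce the calculation to two linear matrix relations and one trace identity (Section 3.2, App. C);
3. Control the errors with two short lemmas, proved from three textbook facts about Gaussian variables (App. B).

### 1.2 RELATED WORK

The isotropic model was solved by Mei & Montanari (2022) and Adlam & Pennington (2020a;b). Anisotropic formulas were derived with linear pencils by Tripuraneni et al. (2021) and Mel & Pennington (2022), and with replicas by d'Ascoli et al. (2021).

Later work has shortened the calculation or made parts of it rigorous. Atanasov et al. (2024) and Simon et al. (2024) give compact derivations that take Gaussian universality as an input. Schröder et al. (2024) prove a deterministic equivalent for the test error conditional on the weights, and Latourelle-Vigeant & Paquette (2023) prove one conditional on the data. Both results concern centered Lipschitz features.

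Closest to ours in spirit are the nonrigorous cavity calculations of Rocks & Mehta (2022), for isotropic random features, and of Clark & Sompolinsky (2024), for kernel regression. They too remove both a sample and a feature. App. A compares the methods and attributes the individual tools.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP AND NOTATION

The training inputs $\mathbf x_1,\dots,\mathbf x_m$ and the test input $\mathbf x$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^{n_0}$. The training labels are

$$y_i=\beta^\top\mathbf x_i/\sqrt{n_0}+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2),\tag{1}$$

with independent noise. The vector $\beta$ is independent of everything else, and $\Sigma_\beta:=\mathbb E[\beta\beta^\top]$. This covers both $\beta\sim\mathcal N(0,\Sigma_\beta)$ and deterministic $\beta$.

Let $X=[\mathbf x_1,\dots,\mathbf x_m]$ and $Y=[y_1,\dots,y_m]$, and let $W\in\mathbb R^{n_1\times n_0}$ be an independent standard Gaussian matrix. For an entrywise activation $\sigma$ and a ridge constant $\gamma>0$, set

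$$F=\sigma(WX/\sqrt{n_0}),\quad f=\sigma(W\mathbf x/\sqrt{n_0}),\quad K=\tfrac1{n_1}F^\top F+\gamma I,\quad \hat y(\mathbf x)=\tfrac1{n_1}YK^{-1}F^\top f.\tag{2}$$

The quantities of interest are

$$\begin{aligned}
E_{\rm train}&=\tfrac1m\textstyle\sum_i\mathbb E\big(y_i-\hat y(\mathbf x_i)\big)^2, &
E_{\rm test}&=\mathbb E\big(\beta^\top\mathbf x/\sqrt{n_0}-\hat y(\mathbf x)\big)^2,\\
B&=\mathbb E\big(\beta^\top\mathbf x/\sqrt{n_0}-\mathbb E[\hat y(\mathbf x)\mid\mathbf x,\beta]\big)^2, &
V&=E_{\rm test}-B.
\end{aligned}\tag{3}$$

The training error is measured against the noisy labels, as in Eq. (S257) of Mel & Pennington (2022). We let the dimensions grow with $n_0/m\to\phi$ and $n_0/n_1\to\psi$, where $\phi,\psi\in(0,\infty)$.

Let $(\lambda_k,\mathbf v_k)$ be the eigenpairs of $\Sigma$, and put $q_k=\mathbf v_k^\top\Sigma_\beta\mathbf v_k$. We write $\overline{\rm tr}$ for the normalized trace, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and nuclear norms.

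### 2.2 ASSUMPTIONS

**Assumption 1.** *The measures $\mu_{n_0}=\frac1{n_0}\sum_k\delta_{(\lambda_k,q_k)}$ converge weakly to a probability measure $\mu$. Moreover, $\overline{\rm tr}\,\Sigma\to s:=\mathbb E_\mu[\lambda]\in(0,\infty)$ and $\overline{\rm tr}(\Sigma\Sigma_\beta)\to\mathbb E_\mu[\lambda q]<\infty$.*

**Assumption 2.** *Either $\max_k\lambda_kq_k=O(1)$ or $\|\Sigma\|=O(n_0/\log n_0)$.*

**Assumption 3.** *The function $\sigma$ is measurable, and $|\sigma(u)|\le Ce^{C|u|}$ for some constant $C$.*

Mel & Pennington (2022, footnote 1) take over the hypotheses of Tripuraneni et al. (2021), whose Assumption 1 bounds the operator norms of both covariances. Together with weak convergence, these bounds imply the two trace limits and both alternatives of Assumption 2. Our version also admits $\mu$ with unbounded support. We do not need their further conditions on $\mu$ or on $\sigma'$.

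Weak convergence alone cannot suffice. For $\Sigma=I$, the choices $\Sigma_\beta=I$ and $\Sigma_\beta=I+n_0e_1e_1^\top$ give the same $\mu$, yet by rotation invariance the second has twice the bias of the first.

## 3 MAIN RESULTS

The activation enters through the following constants, in which $u\sim\mathcal N(0,s)$:

$$\eta=\mathbb V[\sigma(u)],\quad \kappa=\tfrac1s\mathbb E[u\sigma(u)],\quad \rho=\kappa^2,\quad \zeta=s\rho,\quad \omega=s(\eta/\zeta-1).\tag{4}$$

As in the original statement, we need $\rho>0$ and $\gamma>0$ for the formulas to be defined. Cauchy–Schwarz gives $\rho\omega=\eta-\zeta\ge0$. The data enter through the following functions of $x\ge0$:

$$\mathcal I_{a,b}=\phi\,\mathbb E_\mu\big[\lambda^a(\phi+x\lambda)^{-b}\big],\qquad \mathcal I^\beta_{a,b}=\phi\,\mathbb E_\mu\big[q\lambda^a(\phi+x\lambda)^{-b}\big].\tag{5}$$

### 3.1 FORMULAS FOR THE LIMITING ERRORS

**Theorem 3.1** (formulas of Mel & Pennington, 2022). *Under Assumptions 1–3, exactly one $x\ge0$ satisfies*

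$$x=\frac{1-\gamma\tau_1}{\omega+\mathcal I_{1,1}},\qquad\text{where}\quad \tau_1=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma}.\tag{6}$$

*With this $x=x(\gamma)$, the quantities $E_{\rm train},E_{\rm test},B,V$ converge respectively to*

$$E^\mu_{\rm train}=-\gamma^2\big(\partial_\gamma(\tau_1\mathcal I^\beta_{1,1})+\sigma_\epsilon^2\,\partial_\gamma\tau_1\big),\tag{7}$$

$$E_\mu=\frac{E^\mu_{\rm train}}{\gamma^2\tau_1^2}-\sigma_\epsilon^2,\qquad B_\mu=\phi\,\mathcal I^\beta_{1,2},\qquad V_\mu=E_\mu-B_\mu.\tag{8}$$

Apps. B and C contain the whole proof for bounded covariances. App. D adds the one step needed for the remaining cases.

### 3.2 TWO LINEAR RELATIONS DETERMINE THE FORMULAS

Write $X=\Sigma^{1/2}Z$ and $\mathbf x=\Sigma^{1/2}z$, with $Z$ and $z$ standard Gaussian. If the rows of $Z$ are used as labels, the model returns a reconstruction $\hat z=ZK^{-1}F^\top f/n_1$ of $z$. Consider the deterministic matrices

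$$S=\tfrac1m\mathbb E[ZK^{-1}Z^\top],\qquad L=\mathbb E[\hat zz^\top].\tag{9}$$

The diagonal entries of $K^{-1}$ concentrate at a number $\tau$, and those of $(FF^\top/n_1+\gamma I)^{-1}$ at a number $\bar\tau$. Adding the test point to the training set, and deleting one feature, give respectively

$$S\approx\tau(I-L)\qquad\text{and}\qquad L\approx\frac{\gamma\rho\bar\tau}{\phi}\,S\Sigma.\tag{10}$$

Hence $I-L\approx\phi(\phi I+x\Sigma)^{-1}$ with $x=\gamma\rho\tau\bar\tau$. The degrees of freedom of the fit split into a linear and a nonlinear part,

$$m(1-\gamma\tau)\approx\operatorname{tr}L+mx\omega,\tag{11}$$

and this is Eq. (6). The training error comes from differentiating $S$ in $\gamma$. The mean reconstruction is close to $Lz$, which gives the bias. Finally, a training residual is about $\gamma\tau$ times a leave-one-out residual, which gives the test error.

## 4 CONCLUSIONS

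We obtained the limiting errors of anisotropic random feature regression from two rank-one updates of the kernel matrix. The target enters only at the last step, through a trace, which explains why the self-consistent equation does not depend on it. The proof gives no rates of convergence. Quantitative bounds, especially as $\gamma$ tends to zero with the dimension, would require sharper versions of the two lemmas.

---

# Supplementary Material

## A ADDITIONAL DISCUSSION OF RELATED WORK

### A.1 OTHER ROUTES TO THEOREM 3.1

A calculation on the Gaussian surrogate, whether by pencils or by the $S$-transform, becomes a proof only when it is combined with a universality theorem. Such theorems are substantial even for isotropic data (Hu & Lu, 2023). The one needed here would also have to cover the bias and the whole class of activations.

The most direct rigorous route we know starts from Schröder et al. (2024). Their proof uses a Hanson–Wright inequality, an anisotropic Marchenko–Pastur law with a stability analysis, and further equivalents for products of resolvents. To reach Theorem 3.1 from there, one must still:

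- linearize the feature covariance;
- average over $W$ with a second deterministic equivalent;
- remove the centering and Lipschitz conditions;
- treat the bias.

Defilippis et al. (2024) carry out a two-stage analysis of this kind, under concentration hypotheses on the eigenfunctions of the feature map. Both papers obtain error rates, which we do not.

Our proof keeps the covariance linearization, in a weak form, and does without both deterministic equivalent theorems. It averages over $W$ and $X$ together. No product of resolvents needs its own self-consistent equation, and the monotonicity of one scalar function takes the place of a stability analysis.

### A.2 ORIGINS OF THE TOOLS

The individual tools are known; our contribution is to combine them through Eqs. (10) and (11).

Deleting a feature by the Sherman–Morrison formula is the method of Louart et al. (2018). The Poincaré inequality is a standard source of resolvent concentration (Pastur & Shcherbina, 2011). Lemma B.2 is a nuclear-norm variant of the kernel linearizations of El Karoui (2010) and Fan & Wang (2020). Approximating the nonlinearity in $L^2$ appears in Cheng & Singer (2013).

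The diagonal entries of $L$ are the learnabilities of Simon et al. (2021; 2024), and Eq. (11) is a form of their conservation law. Symmetry arguments like the one in App. D appear there and in Jacot et al. (2020). The use of two independent models for the bias follows Adlam & Pennington (2020b), and differentiation in the ridge constant follows Dobriban & Wager (2018). The passage from training error to test error is generalized cross-validation (Golub et al., 1979; Hastie et al., 2022; Misiakiewicz & Saeed, 2024).

## B USEFUL ESTIMATES

We use three standard facts.

- **(G1)** A locally Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb V[h]\le\mathbb E\|\nabla h\|^2$ (Boucheron et al., 2013, Ch. 3).
- **(G2)** The normalized Hermite polynomials $h_j$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. If $u,u'$ are jointly Gaussian and standard, with correlation $r$, then $\mathbb E[h_j(u)h_k(u')]=\delta_{jk}r^j$ (O'Donnell, 2014, Ch. 11).
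- **(G3)** The norm of an $N\times N'$ standard Gaussian matrix exceeds $\sqrt N+\sqrt{N'}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

### B.1 CONVENTIONS AND BASIC BOUNDS

The law of $W$ is rotation invariant, so we may work in the basis $(\mathbf v_k)$, where $\Sigma$ is diagonal. Put $D=(\Sigma/n_0)^{1/2}$. Let $z_i$ be the columns of $Z$ and $w_a^\top$ the rows of $W$. Then

$$F_{ai}=\sigma(w_a^\top Dz_i).$$

Samples and features thus play symmetric roles, and the statements of this appendix also hold with the roles exchanged.

Throughout, $n=n_0$ is large. We write $\chi=O_*(a_n)$ if every moment of $|\chi|/a_n$ stays bounded as $n\to\infty$, and $\chi=o_*(a_n)$ if every moment tends to zero. By Hölder's inequality, these symbols multiply in the usual way. An $O_*(1)$ variable that tends to zero in probability is $o_*(1)$. By Minkowski's inequality, a sum of $O(n)$ identically distributed $o_*(1)$ variables is $o_*(n)$, and likewise for $O_*$. By (G3), $\|W\|$ and $\|Z\|$ are $O_*(\sqrt n)$.

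Assumption 1 makes $\lambda$ and $\lambda q$ uniformly integrable under $\mu_{n_0}$. In particular $\|D\|\to0$, while $\operatorname{tr}D^2\to s$. Hence $\|Dz\|^2$, whose variance is $2\operatorname{tr}D^4$, tends to $s$ in probability. Also,

$$\mathbb E\,e^{t\|Dz\|^2}=\prod_k(1-2tD_{kk}^2)^{-1/2}\le e^{2t\operatorname{tr}D^2}\qquad\text{for }0\le t\le\tfrac14\|D\|^{-2}.\tag{S1}$$

If $h$ is measurable and grows at most exponentially, then $v\mapsto\mathbb E_{u\sim\mathcal N(0,v)}h(u)$ is continuous for $v>0$ and bounded in absolute value by $Ce^{Cv}$. So, for an independent standard Gaussian vector $w$,

$$\mathbb E_w\,h(w^\top Dz)=\mathbb E_{u\sim\mathcal N(0,s)}h(u)+o_*(1).\tag{S2}$$

Taking $h=|\sigma|^p$ shows that $F_{ai}=O_*(1)$. Therefore $K_{11}=O_*(1)$ and $\|f\|=O_*(\sqrt n)$.

Both lemmas below use the same approximation. For each $\delta\in(0,1)$ there are a Lipschitz function $\tilde\sigma$ and a level $M>0$ such that, with $\tilde D_{kk}=(\min(\lambda_k,M)/n)^{1/2}$,

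$$\limsup_n\ \mathbb E\big(\sigma(w^\top Dz)-\tilde\sigma(w^\top\tilde Dz)\big)^2<\delta^2.\tag{S3}$$

To see this, first choose $\tilde\sigma$ close to $\sigma$ in $L^2(\mathcal N(0,s))$ and apply (S2). Then take $M$ large, using $\mathbb E(w^\top(D-\tilde D)z)^2\le\frac1n\sum_{\lambda_k>M}\lambda_k$. A tilde will mark any object built from $(\tilde\sigma,\tilde D)$.

### B.2 THE DIAGONAL OF THE RESOLVENT

Put $A=F/\sqrt{n_1}$, $G=K^{-1}=(A^\top A+\gamma I)^{-1}$, and $\bar G=(AA^\top+\gamma I)^{-1}$. The singular value decomposition gives

$$\|G\|\le\frac1\gamma,\qquad\|GA^\top\|\le\frac1{2\sqrt\gamma},\qquad\gamma\bar G=I-AGA^\top.\tag{S4}$$

**Lemma B.1.** *We have $G_{11}=\mathbb EG_{11}+o_*(1)$ and $\bar G_{11}=\mathbb E\bar G_{11}+o_*(1)$.*

*Proof.* Both variables are bounded, so it suffices to show that their variances vanish. Since $dG=-G(dA^\top A+A^\top dA)G$, Eq. (S4) shows that $A\mapsto G$ is $\gamma^{-3/2}$-Lipschitz in the Frobenius norm. If $\tilde\sigma$ is $\ell$-Lipschitz, the chain rule and (G1), applied in $(W,Z)$, give

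$$\mathbb V[\tilde G_{11}]\le\frac{\ell^2\|\tilde D\|^2}{\gamma^3n_1}\,\mathbb E\big(\|W\|^2+\|Z\|^2\big)\to0.$$

The samples are exchangeable, so for large $n$,

$$\mathbb E(G_{11}-\tilde G_{11})^2\le\tfrac1m\mathbb E\|G-\tilde G\|_F^2\le\gamma^{-3}\,\mathbb E(F_{11}-\tilde F_{11})^2\le\gamma^{-3}\delta^2.$$

Now let $\delta\to0$. The same argument applies to $\bar G$, with an extra factor $m/n_1$ in the last bound. $\square$

### B.3 THE COVARIANCE OF THE FEATURES

For fixed $W$, project $f=\sigma(WDz)$ onto the affine functions of $z$:

$$f=c+Jz+\xi,\qquad c=\mathbb E_zf,\qquad J=\mathbb E_z[fz^\top].\tag{S5}$$

With $R=\mathbb E_z[\xi\xi^\top]$, orthogonality gives $\mathbb E_z[ff^\top]=cc^\top+JJ^\top+R$.

**Lemma B.2.** *For any number of features proportional to $n$,*

$$\|J-\kappa WD\|_F=o_*(\sqrt n)\qquad\text{and}\qquad\|R-\rho\omega I\|_1=o_*(n).$$

*Proof.* Let $v_a=Dw_a$ and $u_a=v_a^\top z$. Since $f_a=\sigma(u_a)$, row $a$ of $J$ is $\kappa_av_a^\top$, where $\kappa_a=\mathbb E_z[u_a\sigma(u_a)]/\|v_a\|^2$. By (S2), in probability,

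$$\|\kappa_av_a-\kappa v_a\|^2\to0,\qquad R_{aa}=\mathbb E_zf_a^2-c_a^2-\kappa_a^2\|v_a\|^2\to\eta-\zeta=\rho\omega.$$

Both variables are $O_*(1)$, because $\kappa_a^2\|v_a\|^2+R_{aa}\le\mathbb E_zf_a^2$. Summing over $a$ proves the first claim and handles the diagonal of $R$.

Let $R^\circ$ be the off-diagonal part of $R$. Removing the diagonal at most doubles a nuclear norm, so $\|R^\circ\|_1\le2\operatorname{tr}R=O_*(n)$. It therefore suffices to show that $\|R^\circ\|_1/n\to0$ in probability.

We first treat $\tilde R^\circ$. The variable $\tilde\xi_a$ is a function of $\tilde u_a$ that is orthogonal to $1$ and $\tilde u_a$. Its Hermite expansion thus starts in degree two, and (G2) gives

$$|\tilde R_{ab}|\le\frac{(\tilde v_a^\top\tilde v_b)^2}{\|\tilde v_a\|^2\|\tilde v_b\|^2}\sqrt{\tilde R_{aa}\tilde R_{bb}}.$$

Each variable $\tilde v_a^\top\tilde v_b-\delta_{ab}\operatorname{tr}\tilde D^2$ is a sum of $n$ independent centered terms whose fourth moments are $O(n^{-4})$. Its own fourth moment is therefore $O(n^{-2})$. By a union bound, with probability tending to one, every $\|\tilde v_a\|^2$ lies within a factor of two of $\mathbb E_\mu[\min(\lambda,M)]>0$. On this event the $\tilde R_{aa}$ are uniformly bounded, and

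$$\|\tilde R^\circ\|_1^2\le O(n)\,\|\tilde R^\circ\|_F^2\le O(n)\sum_{a\ne b}(\tilde v_a^\top\tilde v_b)^4.$$

The right side has mean $O(n)$. Hence $\|\tilde R^\circ\|_1/n\to0$ in probability.

Finally, $f\mapsto\xi$ is an orthogonal projection in $L^2$ of $z$. So Cauchy–Schwarz and (S3) give, for large $n$,

$$\mathbb E\|R^\circ-\tilde R^\circ\|_1\le2\,\mathbb E\big[\|\xi-\tilde\xi\|\,(\|\xi\|+\|\tilde\xi\|)\big]\le C\delta n,$$

with $C$ independent of $\delta$. Let $\delta\to0$. $\square$

## C PROOF OF THEOREM 3.1

For deterministic $n\times n$ matrices, we write $P\simeq P'$ when $\|P-P'\|_1=o(n)$.

Since $1/K_{11}\le G_{11}\le1/\gamma$, Jensen's inequality keeps $\mathbb EG_{11}$ in a compact subset of $(0,\infty)$. The same holds for $\mathbb E\bar G_{11}$. Until the end of Section C.4, we work along an arbitrary subsequence on which these means converge. Call the limits $\tau$ and $\bar\tau$, and define

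$$x=\gamma\rho\tau\bar\tau>0,\qquad H=\phi(\phi I+x\Sigma)^{-1}.$$

### C.1 DECOMPOSITION OF THE ERRORS

Set

$$\alpha=\tfrac1{n_1}GF^\top f,\qquad\Theta=\tfrac1{n_1}ZGF^\top,\qquad\hat z=Z\alpha=\Theta f,\qquad\bar z=\mathbb E[\hat z\mid z].$$

By (S4), $\|\alpha\|$ and $\|\Theta\|$ are $O_*(1)$, and $\|\hat z\|=O_*(\sqrt n)$. Alongside $S$ and $L$ from Eq. (9), define

$$U=\tfrac1m\mathbb E[ZG^2Z^\top],\qquad T=\mathbb E[(z-\hat z)(z-\hat z)^\top],\qquad\bar T=\mathbb E[(z-\bar z)(z-\bar z)^\top].$$

Because $\mathbb E[ZZ^\top]=mI$, we have $\|S\|\le\gamma^{-1}$ and $\|U\|\le\gamma^{-2}$.

The prediction is $\hat y(\mathbf x)=\beta^\top D\hat z+\epsilon^\top\alpha$, and the vector of training residuals is $\gamma YG$. With $Q=\Sigma^{1/2}\Sigma_\beta\Sigma^{1/2}$, it follows that

$$\begin{aligned}
E_{\rm train}&=\gamma^2\big(\overline{\rm tr}(QU)+\sigma_\epsilon^2\,\mathbb E\|Ge_1\|^2\big),\\
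E_{\rm test}&=\overline{\rm tr}(QT)+\sigma_\epsilon^2\,\mathbb E\|\alpha\|^2,\\
B&=\overline{\rm tr}(Q\bar T).
\end{aligned}\tag{S6}$$

### C.2 ADDING A SAMPLE

Append $z$ to the training set as sample $0$. A superscript $+$ marks the objects of this model, which has $m+1$ samples. Block inversion gives

$$G^+=\begin{pmatrix}0&0\\0&G\end{pmatrix}+G^+_{00}\begin{pmatrix}1\\-\alpha\end{pmatrix}\begin{pmatrix}1\\-\alpha\end{pmatrix}^{\!\top},\qquad\text{so}\qquad Z^+G^+e_0=G^+_{00}\,(z-\hat z).\tag{S7}$$

The update changes $\operatorname{tr}G$ by $O_*(1)$, and it changes $ZGZ^\top$ by $O_*(n)$ in nuclear norm. Hence $S^+\simeq S$ and $\mathbb EG^+_{00}\to\tau$. By Lemma B.1, $G^+_{00}=\tau+o_*(1)$.

The $m+1$ samples are exchangeable, so (S7) gives

$$S^+=\mathbb E\big[Z^+G^+e_0\,z^\top\big]=\mathbb E\big[G^+_{00}(z-\hat z)z^\top\big]\simeq\tau(I-L).\tag{S8}$$

In the last step, an $o_*(1)$ error multiplies a rank-one matrix of norm $O_*(n)$. In the same way,

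$$\begin{aligned}
U^+&=\mathbb E\big[(G^+_{00})^2(z-\hat z)(z-\hat z)^\top\big]\simeq\tau^2T,\\
\mathbb E\|G^+e_0\|^2&=\mathbb E\big[(G^+_{00})^2(1+\|\alpha\|^2)\big]=\tau^2\big(1+\mathbb E\|\alpha\|^2\big)+o(1).
\end{aligned}\tag{S9}$$

### C.3 DELETING A FEATURE

Let $g_a=\sigma(Z^\top Dw_a)\in\mathbb R^m$ be row $a$ of $F$, written as a column. The matrix $G^-=(K-g_1g_1^\top/n_1)^{-1}$ does not depend on $w_1$, and $\|G^-\|\le1/\gamma$. The identity $G^--G=G^-g_1g_1^\top G/n_1$ and Eq. (S4) give

$$Gg_1=\big(1-\tfrac1{n_1}g_1^\top Gg_1\big)G^-g_1=\gamma\bar G_{11}\,G^-g_1.\tag{S10}$$

The difference $G^--G$ has rank at most one and norm at most $1/\gamma$. Hence $S^-:=\frac1m\mathbb E[ZG^-Z^\top]\simeq S$ and $\frac1m\mathbb E\operatorname{tr}G^-\to\tau$.

Let $\bar c,\bar J,\bar R$ be the analogues of $c,J,R$ for $g_1$, viewed as a function of $w_1$ with $Z$ fixed. In particular, $\bar J=\mathbb E_{w_1}[g_1w_1^\top]$. Lemma B.2, with samples and features exchanged, reads

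$$\|\bar J-\kappa Z^\top D\|_F=o_*(\sqrt n),\qquad\|\bar R-\rho\omega I\|_1=o_*(n).\tag{S11}$$

We can now compute $L$ a second time:

$$\begin{aligned}
L=\mathbb E[\Theta J]&\simeq\kappa\,\mathbb E[\Theta W]D=\kappa\,\mathbb E[ZGg_1w_1^\top]D\\
&\simeq\kappa\gamma\bar\tau\,\mathbb E[ZG^-g_1w_1^\top]D=\kappa\gamma\bar\tau\,\mathbb E[ZG^-\bar J]D\\
&\simeq\rho\gamma\bar\tau\,\mathbb E[ZG^-Z^\top]D^2.
\end{aligned}\tag{S12}$$

The first line uses Lemma B.2 and exchangeability of the features. The second uses (S10) and Lemma B.1, and then integrates out $w_1$. The third uses (S11). Inside the expectations, the nuclear norms of the three errors are at most constant multiples of

$$\sqrt n\,\|\Theta\|\,\|J-\kappa WD\|_F,\qquad|\bar G_{11}-\bar\tau|\,\|Z\|\,\|g_1\|\,\|Dw_1\|,\qquad\|Z\|\,\|\bar J-\kappa Z^\top D\|_F\,\|D\|_F.$$

Each of these is $o_*(n)$.

Since $\|S^-\Sigma\|_1=O(n)$ and $m/n\to1/\phi$, Eq. (S12) says that $\tau L\simeq(x/\phi)S^-\Sigma$. Substituting this into (S8) and using $S^+\simeq S^-$ gives $S^-H^{-1}\simeq\tau I$. We multiply on the right by $H$, whose norm is at most one, and use (S8) again. The result is

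$$S\simeq\tau H,\qquad I-L\simeq H.\tag{S13}$$

### C.4 THE SELF-CONSISTENT EQUATION

We have $\operatorname{tr}(I-\gamma G)=\operatorname{tr}(AGA^\top)=\operatorname{tr}(I-\gamma\bar G)$. Taking expectations gives

$$m(1-\gamma\,\mathbb EG_{11})=\mathbb E[g_1^\top Gg_1]=n_1(1-\gamma\,\mathbb E\bar G_{11}).\tag{S14}$$

The outer terms yield $1-\gamma\bar\tau=\frac\psi\phi(1-\gamma\tau)$. Together with $x=\gamma\rho\tau\bar\tau$, this becomes

$$\psi\gamma\tau^2+(\phi-\psi)\tau=\phi x/\rho.$$

The only positive root of this quadratic is the expression $\tau_1$ in Eq. (6).

For the middle term of (S14), we apply (S10) and Lemma B.1 and integrate out $w_1$:

$$\mathbb E[g_1^\top Gg_1]=\gamma\bar\tau\;\mathbb E\operatorname{tr}\big[G^-(\bar c\bar c^\top+\bar J\bar J^\top+\bar R)\big]+o(n).\tag{S15}$$

We evaluate the three contributions in turn.

*Constant part.* Let $\bar g$ be the average of $g_2,\dots,g_{n_1}$. Then

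$$\bar g\bar g^\top\preceq\frac1{n_1-1}\sum_{a\ge2}g_ag_a^\top\preceq2(G^-)^{-1},$$

so $\bar g^\top G^-\bar g\le2$. Given $Z$, the $g_a$ are i.i.d. with mean $\bar c$, so $\mathbb E\|\bar g-\bar c\|^2\le\mathbb E\|g_1\|^2/(n_1-1)=O(1)$. Hence $\mathbb E[\bar c^\top G^-\bar c]=O(1)$.

*Linear part.* By (S11) and $\|Z^\top D\|_F=O_*(\sqrt n)$, we have $\|\bar J\bar J^\top-\rho Z^\top D^2Z\|_1=o_*(n)$. Up to $o(n)$, this contribution is therefore the trace of the last line of (S12), which is $\operatorname{tr}L+o(n)$. By (S13),

$$\operatorname{tr}L=\sum_k\frac{x\lambda_k}{\phi+x\lambda_k}+o(n)=mx\,\mathcal I_{1,1}+o(n).$$

*Nonlinear part.* By (S11), this contribution is $\gamma\bar\tau\rho\omega\,\mathbb E\operatorname{tr}G^-+o(n)=mx\omega+o(n)$.

Dividing (S14) by $m$ now gives

$$1-\gamma\tau_1=x(\omega+\mathcal I_{1,1}),$$

which is Eq. (6). The function $x\mapsto\gamma\tau_1+x\omega+x\mathcal I_{1,1}$ is strictly increasing on $[0,\infty)$, so there is no other nonnegative solution. Thus $x$, $\tau=\tau_1$, and $\bar\tau$ do not depend on the subsequence, and all the relations above hold along the full sequence.

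### C.5 THE MEAN PREDICTOR

By (S5),

$$\bar z=\mathbb E[\Theta c]+Lz+\mathbb E[\Theta\xi\mid z].$$

The map $(W,Z)\mapsto(-W,-Z)$ preserves the law of $(W,Z)$, fixes $F$ and $c$, and changes the sign of $\Theta$. So the first term is zero.

For the last term, let primes denote a model built from an independent copy of $(W,Z)$ and evaluated at the same $z$. Then

$$\mathbb E\big\|\mathbb E[\Theta\xi\mid z]\big\|^2=\mathbb E\operatorname{tr}\big(\Theta\,\mathbb E_z[\xi\xi'^\top]\,\Theta'^\top\big)\le\mathbb E\Big[\|\Theta\|\,\|\Theta'\|\,\big\|\mathbb E_z[\xi\xi'^\top]\big\|_1\Big].$$

The matrix $\mathbb E_z[\xi\xi'^\top]$ is an off-diagonal block of the matrix $R$ formed from all $2n_1$ features. By Lemma B.2, the right side is $o(n)$.

For the middle term, we first bound $\|L\|$. Let $a,b$ be unit vectors. By exchangeability, $\mathbb E(a^\top Z^+G^+e_0)^2=a^\top U^+a\le\gamma^{-2}$. So (S7), the bound $1/G^+_{00}\le K^+_{00}$, and Cauchy–Schwarz give

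$$|a^\top(I-L)b|=\left|\mathbb E\,\frac{(a^\top Z^+G^+e_0)(b^\top z)}{G^+_{00}}\right|\le\frac1\gamma\big(\mathbb E(K^+_{00}\,b^\top z)^2\big)^{1/2}=O(1),$$

uniformly in $a$ and $b$. With (S13), this yields

$$\|I-L-H\|_F^2\le\|I-L-H\|\,\|I-L-H\|_1=o(n).$$

Altogether, $\mathbb E\|z-\bar z-Hz\|^2=o(n)$. Since $\mathbb E\|Hz\|^2\le n$, Cauchy–Schwarz gives

$$\bar T\simeq H^2.\tag{S16}$$

### C.6 FINAL RESULT

Let $\Delta$ be any of the matrices $S-\tau_1H$, $U^+-\tau_1^2T$, and $\bar T-H^2$. By (S13), (S9), and (S16), $\|\Delta\|_1=o(n)$. We claim that

$$\overline{\rm tr}(Q\Delta)\to0.\tag{S17}$$

This is immediate if $\|Q\|=O(1)$, and in particular if $\|\Sigma\|$ and $\|\Sigma_\beta\|$ are bounded. App. D proves it in the remaining cases.

Since $Q_{kk}=\lambda_kq_k$, weak convergence and uniform integrability give

$$\overline{\rm tr}(QH)\to\mathcal I^\beta_{1,1},\qquad\overline{\rm tr}(QH^2)\to\phi\,\mathcal I^\beta_{1,2}.$$

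*Bias.* By (S6) and (S17), $B\to\phi\,\mathcal I^\beta_{1,2}$.

*Training error.* For every $\gamma>0$, Eq. (S17) gives

$$\Phi_n(\gamma):=\tfrac1m\mathbb E[YGY^\top]=\overline{\rm tr}(QS)+\sigma_\epsilon^2\,\mathbb EG_{11}\ \longrightarrow\ \tau_1\big(\mathcal I^\beta_{1,1}+\sigma_\epsilon^2\big).$$

Because $\partial_\gamma G=-G^2$, we have $E_{\rm train}=-\gamma^2\Phi_n'(\gamma)$. We also have $|\Phi_n'|\le\gamma^{-2}\mathbb Ey_1^2$ and $|\Phi_n''|\le2\gamma^{-3}\mathbb Ey_1^2$, where $\mathbb Ey_1^2=O(1)$. By the Arzelà–Ascoli theorem, the limit of $\Phi_n$ is differentiable and $\Phi_n'$ converges to its derivative. This proves Eq. (7).

*Test error and variance.* Apply (S6) to the model with $m+1$ samples, and then use (S9) and (S17):

$$E^+_{\rm train}=\gamma^2\tau_1^2\Big(\overline{\rm tr}(QT)+\sigma_\epsilon^2\big(1+\mathbb E\|\alpha\|^2\big)\Big)+o(1)=\gamma^2\tau_1^2\,(E_{\rm test}+\sigma_\epsilon^2)+o(1).$$

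Since $n_0/(m+1)\to\phi$, the left side tends to $E^\mu_{\rm train}$ by the previous step. Hence $E_{\rm test}\to E_\mu$ and $V\to E_\mu-B_\mu$. $\blacksquare$

## D UNBOUNDED COVARIANCES

We prove (S17) under Assumption 2, without a bound on $\|Q\|$.

Changing the sign of coordinate $k$ in $z$, in every $z_i$, and in every $w_a$ preserves their joint law and fixes $F$ and $f$. It follows that $S$, $U^+$, $T$, and $\bar T$ are diagonal. So for every $M>0$,

$$|\overline{\rm tr}(Q\Delta)|\le\frac Mn\|\Delta\|_1+\frac{\|\Delta\|}n\sum_{k:\,\lambda_kq_k>M}\lambda_kq_k.$$

If $\max_k\lambda_kq_k=O(1)$, the sum is empty for large $M$, and (S17) follows.

Otherwise $\|D\|^2=O(1/\log n)$. By uniform integrability, it suffices to show that $\|\Delta\|=O(1)$. Jensen's inequality gives $\bar T\preceq T$, so only $\|T\|$ remains to be bounded. Let $\Lambda=\max_iK^+_{ii}$. For a unit vector $a$, Eq. (S7) and exchangeability give

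$$a^\top Ta\le\mathbb E\big[\Lambda^2(a^\top Z^+G^+e_0)^2\big]=\frac{\mathbb E\big[\Lambda^2\|a^\top Z^+G^+\|^2\big]}{m+1}\le\frac{\mathbb E\big[\Lambda^2\|a^\top Z^+\|^2\big]}{\gamma^2(m+1)}\le\frac{(3\,\mathbb E\Lambda^4)^{1/2}}{\gamma^2}.$$

To bound $\mathbb E\Lambda^4$, split $K^+_{ii}$ into its mean over $W$ and a fluctuation. Given $z_i$, the fluctuation is an average of $n_1$ independent centered terms. Its fourth moment is therefore $O(n^{-2})$, and the maximum over $i$ has fourth moment $O(n^{-1})$.

The mean is at most $Ce^{C\|Dz_i\|^2}$. Take $t=\frac14\|D\|^{-2}$, which is at least a positive constant times $\log n$. For fixed $p>0$ and large $n$, Jensen's inequality and (S1) give

$$\mathbb E\max_ie^{p\|Dz_i\|^2}\le\big((m+1)\,\mathbb E\,e^{t\|Dz\|^2}\big)^{p/t}\le(m+1)^{p/t}\,e^{2p\operatorname{tr}D^2}=O(1).$$

Thus $\mathbb E\Lambda^4=O(1)$, so $\|T\|=O(1)$ and (S17) holds. $\square$
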